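# Revisiting the Accuracy Guarantee of Randomly Rotated kd-trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ram and Sinha [10] state that three randomly preconditioned kd-trees miss the nearest neighbor with the same probability as a randomized partition tree (`RPTree`). We give a short, self-contained proof that all four trees obey one failure bound proportional to the potential $\Phi(q,S)$, with the query times claimed in [10]. For a dense Gaussian preconditioner whose rows are not reused, the same argument gives exact equality with `RPTree`, and the finer bound of Dasgupta and Sinha without its logarithmic factor. We do not prove the unrestricted statement, because it is false. For each of the three kd-trees, there are data sets on which the failure probability stays above a positive constant while that of `RPTree` tends to zero.

## KEYWORDS

nearest-neighbor search; kd-trees; random projections; defeatist search

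## 1 MAKING THE GUARANTEE SIMPLE

Let $S\subset\mathbb R^d$ be a set of $n$ points, $q$ a query, and $p$ a fixed nearest neighbor of $q$ in $S$. Defeatist search routes $q$ to one leaf of a tree and scans the at most $n_0$ points stored there. It *fails* if $p$ is not among them.

Ram and Sinha [10] run this search in a kd-tree after applying a dense Gaussian matrix (`RR:KDTree`), a random convolution (`RC:KDTree`), or a FastFood matrix (`FF:KDTree`). Their main result, Theorems 1–3 of [10], bounds the query times and declares the failure probabilities identical to that of `RPTree`. The paper supports three readings of this claim, and we decide each.

- **A common bound proportional to $\Phi(q,S)$.** This is how [10, §2.1] formulates the `RPTree` guarantee. We prove it for all three kd-trees, for every $S$ and $q$ (Theorem 1). The coefficient is large, but it is within a factor $O(\log(n/n_0))$ of the best possible for `RPTree` itself.
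- **The level-by-level bound of Dasgupta and Sinha [3].** This stronger guarantee is the one invoked by the proofs in [10]. It holds for `RR:KDTree` when there are enough rows to avoid reuse (Theorem 2). In general it is false for all three kd-trees (Theorem 3).
- **Equal failure probabilities.** This is the literal statement. It holds in the same restricted case, and the same example refutes it in general.

Section 2 reviews earlier work and defines the trees. Section 3 proves the positive results, and Section 4 gives the counterexample. Section 5 discusses the limitations.

## 2 NEAREST-NEIGHBOR SEARCH WITH RANDOM CUTS

Kleinberg [7] based nearest-neighbor algorithms on the fact that a random projection tends to preserve the order of two distances. Dasgupta and Sinha [3] analyzed trees that use a fresh direction at each node. Vempala [11] showed that randomly rotated kd-trees adapt to intrinsic dimension, a statement about cell diameters. More recently, Bazzani and Dasgupta [1] analyzed search in unrotated kd-trees on random data. The equality claimed in [10] remains in use, for example as Lemma 1 of [9].

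### 2.1 The guarantee for randomized partition trees

For $x\in S\setminus\{p\}$, put $\rho(x)=\|p-q\|/\|x-q\|\le 1$. Let $\Phi_m$ be the average of the $m-1$ largest values of $\rho$. Then $\Phi_m$ is nonincreasing in $m$, and the potential is $\Phi(q,S)=\Phi_n$. The ratios are unsquared, as in [3]. The squares in [10, Eq. (2)] cannot be correct, as we check after Lemma 1.

Assume $n>n_0\ge1$, and set

$$\ell=\lceil\log_{4/3}(n/n_0)\rceil,\qquad m_j=\lfloor(4/3)^jn_0\rfloor+1\quad(0\le j<\ell).$$

Up to the discretization of cell sizes, which it ignores, [3, Theorem 7] bounds the failure probability of `RPTree` by

$$\sum_{j<\ell}\Phi_{m_j}\ln\frac{2e}{\Phi_{m_j}}.\tag{1}$$

That proof integrates a Cauchy density to find the probability that a point projects between $q$ and $p$. It then applies Markov's inequality and integrates the resulting tail bound. Bruch [2] gives an exposition. The argument of [10] adds a node-by-node comparison with `RPTree`, a distribution-function calculation for convolution, and a result of [8] for FastFood.

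We keep the plan of [3], which is to count obstructing points and sum along a path. We count the points that overtake $p$, in the manner of [7]. One angle then replaces the Cauchy integral, and taking expectations directly removes the tail estimate. No result of [3], [8] or [10] is assumed.

### 2.2 Tree construction and search

The *cell* of a node is the set of data points reaching it. A cell of $m>n_0$ points is split along a direction $w$ as follows. Draw a fresh uniform $\beta\in(1/4,3/4)$, round $\beta m$ to the nearest integer $k$, and cut midway between the $k$-th and $(k+1)$-st smallest projections. A query on the cut goes left. The fractile convention is left unspecified in [10], and Appendix A treats other positions of the cut.

In `RPTree`, each node draws an independent $w\sim\mathcal N(0,I)$. In a kd-tree with preconditioner $P$, level $l$ uses row $l\bmod d$ of $P$. Levels and coordinates are numbered from $0$. All directions will be Gaussian, so distinct data points almost surely have distinct projections.

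Each gap between consecutive projections is chosen with probability at most $2/m$. The size $m'$ of either child satisfies $4m'<3m+2$, so both children are nonempty and

$$m'-1\le\tfrac34(m-1),\qquad m'\ge m/5.\tag{2}$$

The second inequality follows by applying the first to the sibling, which gives $m\le4m'+1\le5m'$. By the first, every tree has depth at most $\ell$.

## 3 GAUSSIAN ROWS + kd-TREE

### 3.1 The three preconditioners

In Table 1, the matrix $\Gamma$ and the vector $g$ have independent $\mathcal N(0,1)$ entries, $D$ is a diagonal matrix of random signs, and $\Pi$ is a random permutation matrix. These are all independent. The symbol $\circledast$ denotes circular convolution, and $H$ is the orthogonal Walsh–Hadamard matrix. For FastFood, $d$ is a power of two, after padding if necessary. The factor $\sqrt d$ does not change the tree.

**Table 1: Preconditioners and the cost of applying them.**

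| Method | $Px$ | Computed by | Time |
|---|---|---|---|
| `RR:KDTree` | $\Gamma x$ | matrix–vector product | $O(d^2)$ |
| `RC:KDTree` | $(Dx)\circledast g$ | fast Fourier transform | $O(d\log d)$ |
| `FF:KDTree` | $\sqrt d\,H\operatorname{diag}(g)\Pi HDx$ | fast Hadamard transform | $O(d\log d)$ |

*In each case, every row of $P$ is $\mathcal N(0,I)$.* For $\Gamma$ this is the definition. In the other cases, fix $D$ and $\Pi$. A convolution row is a signed permutation of $g$. A FastFood row is $g^\top$ with some signs changed, multiplied by $\Pi HD$. Both are orthogonal images of $g$.

### 3.2 Properties of the trees

**Theorem 1.** *For every $S$ and $q$, each of the three kd-trees uses the preconditioning time in Table 1, $O(\ell)$ traversal time, and $O(dn_0)$ time at the leaf. These trees and `RPTree` all satisfy*

$$\Pr(\mathrm{fail})\le\frac{4\ell n}{\pi n_0}\,\Phi(q,S).$$

*Proof.* After computing $Pq$, the search makes at most $\ell$ comparisons and computes at most $n_0$ distances. This gives the running times.

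Follow the path of $p$, and let $C_l$ and $w_l$ be its cell and direction at level $l$. (For `RPTree`, keep drawing directions after the path ends.) Let $F_l$ be the event that this path has a cut at level $l$ and the cut separates $q$ from $p$. Failure is the event $\bigcup_{l<\ell}F_l$.

Call $x\ne p$ a *rival* along $w$ if a cut midway between $w^\top x$ and $w^\top p$ would put $q$ on the side of $x$.

Suppose the midpoint of a gap separates $q$ from $p$. Let $x$ be the end of that gap farther from $p$, so that $x$ is on the side of $q$. Moving the other end out to $p$ only moves the midpoint away from $q$. Hence $x$ is a rival. Different gaps give different points $x$, so whenever $C_l$ is split,

$$\Pr(F_l\mid C_l,w_l)\le\frac{2}{|C_l|}\,\#\{x\in C_l:\ x\text{ is a rival along }w_l\}.\tag{3}$$

Now use $|C_l|>n_0$ and count rivals in all of $S$. Each $w_l$ is Gaussian, so Lemma 1 below gives

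$$\Pr(F_l)\le\frac2{n_0}\sum_{x\ne p}\frac2\pi\rho(x)\le\frac{4n}{\pi n_0}\Phi(q,S).$$

Sum over $l<\ell$. □

**Theorem 2.** *For every $S$ and $q$, `RPTree` satisfies*

$$\Pr(\mathrm{fail})\le\frac4\pi\sum_{j<\ell}\Phi_{m_j}.\tag{4}$$

*If $\ell\le d$, then `RR:KDTree` has exactly the same failure probability as `RPTree`. Equality holds for all $n$ and $d$ if $\Gamma$ is instead given $\ell$ rows, one per level, at preconditioning cost $O(d\ell)$.*

*Proof.* In all these cases, the directions and fractiles along the path of $p$ are independent and have the same laws. They determine whether the search fails, so the failure probabilities are equal.

Moreover, $w_l$ is independent of $C_l$. Thus (3) and Lemma 1 give $\Pr(F_l\mid C_l)\le\frac4\pi\Phi_{|C_l|}$ whenever $C_l$ is split. Number the split cells on the path $j=0,1,\dots$ from the bottom. By (2), cell $j$ has at least $m_j$ points, so its term is at most $\frac4\pi\Phi_{m_j}$. Sum and take expectations. □

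Since $4/\pi<\ln(2e)$ and $\Phi_m\le1$, the bound (4) implies (1). The comparison with `RPTree` is the idea of [10], and sharing one direction per level appears in [5, 6].

**Lemma 1.** *Along $w\sim\mathcal N(0,I)$, a fixed $x\in S\setminus\{p\}$ is a rival with probability at most $\frac2\pi\rho(x)$.*

*Proof.* Translate $q$ to $0$ and write $\rho=\rho(x)$. If $x=-p$, the probability is $1/2$ and $\rho=1$. Otherwise, up to a null event, $x$ is a rival exactly when $w^\top(x+p)$ and $w^\top(x-p)$ have opposite signs. This has probability $\theta/\pi$, where $\theta$ is the angle between $x+p$ and $x-p$, because the component of $w$ in their plane has a uniform direction (the observation of [4]). Since $\|x+p\|\,\|x-p\|\le\|x\|^2+\|p\|^2$,

$$\cos\theta=\frac{\|x\|^2-\|p\|^2}{\|x+p\|\,\|x-p\|}\ge\frac{1-\rho^2}{1+\rho^2}=\cos(2\arctan\rho).$$

Therefore $\theta\le2\arctan\rho\le2\rho$. □

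This completes the proofs of the upper bounds. Two examples explain their form.

- *The ratios cannot be squared.* Take $S=\{p,x\}$, $n_0=1$, $q=0$ and $x\perp p$. The computation above gives failure probability exactly $\frac2\pi\arctan\rho$, which is not $O(\rho^2)$.
- *A bound $K\Phi(q,S)$ needs $K\ge n/(4n_0)$, even for `RPTree`.* For $d\ge2$ and $n\ge2n_0$, put $2n_0$ points at distance $1$ from $q$ and send the rest to infinity. A leaf holds at most half the near points, so one of them, which we designate $p$, is missed with probability at least $1/2$. Meanwhile $\Phi(q,S)\to(2n_0-1)/(n-1)\le2n_0/n$.

## 4 REUSED ROWS + kd-TREE

Theorem 2 uses a direction that is Gaussian *conditionally on the cell it splits*. The proofs in [10] check only the distribution of each row separately. When a row is reused, the cell already depends on it, and repeated cuts along that row can close in on the query.

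**Theorem 3.** *Fix one of the three kd-trees and $d\ge2$, a power of two for `FF:KDTree`. There is $c_d>0$ such that, for every fixed $n_0$, some sequence of instances $(S,q)$ has both of the following properties:*

1. *The kd-tree fails with probability at least $c_d$.*
2. *The failure probability of `RPTree` and the bound (1) tend to $0$.*

*Proof.* Put $\alpha=239/240$, define $\kappa\in(0,1)$ by $5^{-d\kappa}=\alpha$, and put $\delta=(1-2^{-\kappa})/8<1/16$. We work in the plane of points $[s,y]=(s,y,\dots,y)\in\mathbb R^d$.

**The data.** Let $N=5^{dT}$ and $\varepsilon=5\alpha^T$. Take the integer $T$ large enough that $\varepsilon<1$, $N\varepsilon\ge240$ and $N\ge n_0$. Let $q=0$. The set $S$ consists of $p=[\varepsilon,0]$ and $N$ *layers*, where layer $j\in\{1,\dots,N\}$ is

$$\{[i/N,\,y_j]:\ i=-N,\dots,N\},\qquad y_j=1+(j/N)^\kappa.$$

Thus $n=N(2N+1)+1$ and $\ell=O(dT)$. Every layer point has norm at least $1$, so $p$ is the unique nearest neighbor and every $\Phi_m\le\varepsilon$. Since $\varepsilon$ decays exponentially in $T$, both (1) and (4) tend to $0$. This proves property 2.

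**The bad event.** Let $E$ be the event that, on our plane,

- coordinate $0$ of $P[s,y]$ is a positive multiple of $u=s+ay$, for some $|a|\le\delta$;
- each coordinate $i\ge1$ is a positive multiple of $y+b_iu$, for some $|b_i|\le\delta$.

For $P=I$ this holds with $a=b_i=0$. By continuity it holds near $I$, and it is unaffected by positive scaling. It therefore holds when $\Gamma$ is near $I$; for convolution, when $D=I$ and $g$ is near $(1,0,\dots,0)$; and for FastFood, when $D=\Pi=I$ and $g$ is near $(1,\dots,1)$, since $H^2=I$. So $c_d=\Pr(E)$ is positive and does not depend on $T$ or $n_0$.

On $E$, the $u$-values in each layer form a progression of step $1/N$. It lies in $[-2,2]$ and extends past both ends of $[-\frac12,\frac12]$.

Suppose that $E$ holds and the search succeeds. By (2), every cell down to level $dT$ has at least $n/N>n_0$ points, so the path of $q$ reaches that level. For $0\le t\le T$, the first $dt$ cuts on this path confine each coordinate to an interval. Let $I_t$ be the resulting interval for $u$, intersected with $[-2,2]$, and let $W_t$ be its length. It contains $u(q)=0$ and $u(p)=\varepsilon$, so $W_t\ge\varepsilon$ and $NW_t\ge240$. We prove by induction that

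$$W_t\le4\alpha^t.\tag{5}$$

At $t=T$ this contradicts $W_T\ge\varepsilon$. The case $t=0$ is immediate, so assume (5) for some $t<T$.

**The lower layers fill the interval.** Let $C$ be the cell of $q$ at level $dt$. Let $J$ be the highest layer meeting $C$, and pick $z\in C$ in that layer. From $5^{-dt}n\le|C|\le2J(2N+1)$ we get $J/N\ge5^{-dt}/2$, and in particular $J\ge2$. For $j\le J/2$,

$$y_J-y_j\ge(1-2^{-\kappa})(J/N)^\kappa\ge4\delta\alpha^t\ge\delta W_t.$$

Hence every $x$ in layer $j$ with $u(x)\in I_t$ satisfies

$$0<y_j+b_iu(x)\le y_J+b_iu(z)\qquad(i\ge1).$$

So $Px$ lies between $Pq$ and $Pz$ in every coordinate $i\ge1$. It obeys the cuts on coordinate $0$ as well, and therefore $x\in C$.

The scaled interval $\frac14I_t$ lies in $I_t\cap[-\frac12,\frac12]$. Each layer $j\le J/2$ thus contributes at least $NW_t/4-1\ge NW_t/8$ points to $C$. There are at least $J/3$ such layers, so

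$$|C|\ge JNW_t/24.$$

**The next cut shortens the interval.** Among levels $dt,\dots,dt+d-1$, only the first cuts on coordinate $0$. By (2), that cut removes at least $|C|/5$ points from the cell. They lie in layers $1,\dots,J$ and have $u$-values in the interval $I_t\setminus I_{t+1}$. Hence

$$J\bigl(N(W_t-W_{t+1})+1\bigr)\ge|C|/5\ge JNW_t/120.$$

As $NW_t\ge240$, this gives $W_t-W_{t+1}\ge W_t/240$ and completes the induction. The search therefore fails almost surely on $E$, which proves property 1. □

## 5 CONCLUDING REMARKS

All the upper bounds above come from the count (3) and the angle in Lemma 1. Rows that are individually Gaussian give Theorem 1, and independent rows give Theorem 2.

Theorem 1 is informative only when $\Phi(q,S)$ is small compared with $n_0/(\ell n)$, so it can be much weaker than (1). Theorem 3 shows that it cannot be replaced by (1), even at the cost of a factor depending on $d$ and $n_0$.

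The counterexample has a tiny constant $c_d$ and depth much larger than $d$, so it does not conflict with the experiments in [10]. We leave open whether `RC:KDTree` and `FF:KDTree` satisfy a bound of the order of (1) when $\ell\le d$. Their rows are dependent even then, so neither Theorem 2 nor the argument of [10] applies.

## A CHOICE OF FRACTILE

Suppose the cut may lie anywhere in the chosen gap, including on its left endpoint. If it separates $q$ from $p$, consider the end of the gap on the side of $p$. This point is either $p$ itself, which happens for at most one gap, or it lies between $q$ and $p$ and is a rival. The count in (3) therefore grows by at most one. By (2), the bounds in Theorems 1 and 2 grow by at most

$$\frac2{n_0}\sum_{j\ge0}(3/4)^j=\frac8{n_0}.$$

The equality in Theorem 2 is unchanged.

The lower bound in Theorem 3 uses only that each child in the first $dT$ levels receives at least a fifth of its parent's points. For large $T$, this holds wherever the cut lies in the gap and however $\beta m$ is rounded. Thus the kd-trees violate (1) under all these conventions. For any position of the cut, equality with `RPTree` also fails once $n_0>8/c_d$.
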